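\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\Gs}{\mathcal G}
\newcommand{\Os}{\mathcal O}
\newcommand{\Vbuy}{V^{\mathrm{buy}}}
\newcommand{\Vsell}{V^{\mathrm{sell}}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\kl}{\mathrm{kl}}

\title{Sequential Market Making Under Inventory Constraints:\\ A Short Proof via Reservation Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
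A market maker earns the spread between its purchases and its sales, and must hold the difference between them as \emph{inventory}. Maran, Restelli and Stradi recently showed that a maker who does not know the traders' valuation distributions can keep both regret and inventory at $\widetilde\Os(T^{2/3})$ under \emph{two-bit} feedback and at $\widetilde\Os(\sqrt T)$ under \emph{limit order book} (LOB) feedback, and can finish with no inventory.

We give a short, self-contained proof of this theorem, including its explicit constants and its instance-dependent refinement. First, we compute a reservation price from the inventory and withdraw any quote on the wrong side of it. This bounds the inventory on every sample path, without estimating anything. The two-bit problem then becomes two ordinary pricing bandits. The LOB problem reduces to the fact that the convex hull of good price intervals is a good price interval. The resulting algorithms are deterministic, never sell short, and hold at most $\lceil\sqrt t\rceil$ items at round $t$ under either feedback. Finally, reservation prices also give a one-paragraph proof of the accompanying lower bound.
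\end{abstract}

\section{Introduction}

Buyers and sellers rarely want to trade at the same moment, and market makers are paid for bridging the gap. A maker who must also learn which prices are accepted seems to face two entangled tasks, since each experiment moves its inventory and the inventory limits the next experiments. Maran, Restelli and Stradi~\cite{MRS} formalized this problem and solved it by controlling the inventory through estimates of the trade rates. In this paper we show that the two tasks can be separated, and that each is then easy.

\subsection{The Model}

We use the model of~\cite{MRS}. Round $t\in[T]:=\{1,\dots,T\}$ brings a seller with valuation $\Vsell_t\in(0,1]$ and a buyer with valuation $\Vbuy_t\in[0,1)$. The pairs are i.i.d.\ with an arbitrary unknown joint law. The maker posts a bid and an ask $0\le B_t<A_t\le1$. The purchase and sale indicators, the revenue and the inventory are
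\[
X_t:=\ind(\Vsell_t\le B_t),\quad Y_t:=\ind(\Vbuy_t\ge A_t),\quad r_t:=A_tY_t-B_tX_t,\quad I_t:=\sum_{s\le t}Z_s,
\]
where $Z_t:=X_t-Y_t$. Note that the bid $0$ and the ask $1$ never trade. There are two kinds of feedback.
\begin{enumerate}
\item \emph{Two-bit feedback} reveals $X_t$ and $Y_t$.
\item \emph{LOB feedback} also reveals $\Vsell_t$ if $X_t=0$, and $\Vbuy_t$ if $Y_t=0$.
\end{enumerate}
Let $F(b):=\Prob(\Vsell_t\le b)$ and $S(a):=\Prob(\Vbuy_t\ge a)$. The \emph{surrogate objective} and the \emph{surrogate regret} are
\[
J(b,a):=(a-b)\min\{F(b),S(a)\},\qquad J^*:=\sup_{[0,1]^2}J,\qquad R_t^J:=tJ^*-\sum_{s\le t}r_s.
\]
The ordinary regret is $R_T:=\mathrm{OPT}-\sum_{t\le T}r_t$, where $\mathrm{OPT}$ is the best value of $T(aS(a)-bF(b))$ subject to $F(b)=S(a)$ and $b<a$. For such pairs this value is $TJ(b,a)$. Hence $R_T\le R_T^J$, and it suffices to bound the surrogate regret. The inventory constraints ask that $|I_t|$ be small at all times and that $I_T=0$.

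\begin{quote}
\textbf{Research Question:} Can a single rule, which uses no estimates, enforce the inventory bound and leave only an elementary learning problem?
\end{quote}
We show that it can.

\subsection{Related Work}

\paragraph{Market making} The theorem we reprove is due to~\cite{MRS}, whose proof is the only one we know. Under two-bit feedback it uses phased elimination with compatibility sets, capped blocks and halting counters. Under LOB feedback it uses two double-pointer scans and randomized corrections, with empirical Bernstein and Freedman inequalities for the refined bound. We need none of these. We do borrow from~\cite{MRS} the objective $J$, its discretization, the reuse of censored observations, the hard instance and the final liquidation, and we prove what we use about each. Quoting the outermost surviving prices in order to keep observing the others appears earlier in~\cite{HZW} for first-price auctions, and in~\cite{MR} for the market-value model of~\cite{CCCFP}.

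\paragraph{Inventory control} Reservation prices that are linear in the inventory are classical~\cite{AS}. Our rule is a version of the drift-plus-penalty method of Neely~\cite{Neely} and Neely and Huang~\cite{NH}. The latter obtain average profit within $\varepsilon$ of the optimum with a buffer of size $\Os(1/\varepsilon)$, when the demand function is known. We let the buffer grow with the traded volume, in the spirit of self-confident step sizes~\cite{ACG}. Trade-offs between regret and queue length for unknown, but regular, demand and supply curves are studied in~\cite{YVY}.

\paragraph{Online learning} Under two-bit feedback we run UCB~\cite{ACF} on a price grid, as in~\cite{KL}. Combining optimism with a dual price is familiar from bandits with knapsacks~\cite{AD}. Concentration of binomial proportions on the square-root scale goes back to Okamoto~\cite{Oka}.

\subsection{Technical Challenges}

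\paragraph{On the inventory} A pair that maximizes $J$ may have $F(b)\ne S(a)$. The busier side must then be slowed down by an unknown factor. For the instance-dependent bound, the permitted inventory is unknown as well.

\paragraph{On the feedback} With two bits, treating each pair of prices as an arm only gives regret $\widetilde\Os(T^{3/4})$. With the order book, a quote informs us fully only about the prices inside its spread. The spread must therefore be wide enough to contain the optimum, and still be nearly optimal itself.

\subsection{Overview of the Results}

\begin{theorem*}[Theorems~\ref{thm:two}, \ref{thm:lob} and~\ref{thm:inst}]
Let $\delta\in(0,1)$. For each row below there is a deterministic algorithm that surely keeps $0\le I_t\le\lceil\sqrt t\rceil$ and that, with probability at least $1-\delta$, satisfies the regret bound for all $t\in[T]$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
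\begin{tabular}{lll}
\hline
Feedback & Bound on $R_t^J$ & Time per round\\
\hline
Two-bit & $23\,T^{2/3}\sqrt{\log(4T/\delta)}$ & $\Os(T^{1/3})$\\
LOB & $15\sqrt{T\log(12T/\delta)}$ & $\Os(\sqrt T)$\\
LOB & $(28\sqrt{qT}+10)\sqrt{\log(4T/\delta)}$ & $\Os(T)$\\
\hline
\end{tabular}
\end{center}
In the last row, $q=\min\{F(b^\circ),S(a^\circ)\}$ for a maximizer $(b^\circ,a^\circ)$ of $J$ on the $1/T$-grid, and on the same event $I_t\le\sqrt{qT}+4\sqrt{\log(4T/\delta)}$.
\end{theorem*}

Each bound is at least as strong as its counterpart in~\cite{MRS}. There, the two-bit inventory is $\widetilde\Os(T^{2/3})$ with high probability, and the instance-dependent bounds have $\max\{F(b^\circ),S(a^\circ)\}$ in place of $q$. We obtain these guarantees with different algorithms, and do not reanalyze those of~\cite{MRS}. Theorem~\ref{thm:global} adds the constraint $I_T=0$, and Theorem~\ref{thm:lower} recovers the lower bound.

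\section{Techniques and Proofs at a Glance}

The maker values one item at a \emph{reservation price} $\lambda$, which falls linearly from $1$ when its storage is empty to $0$ when it is full. It bids only below $\lambda$ and asks only above $\lambda$, so the storage can neither overflow nor go negative. We credit a purchase at $b$ with the gain $\lambda-b$, and a sale at $a$ with the gain $a-\lambda$. An item leaves a storage slot at almost the reservation price at which it entered, so total gain is close to total revenue. Moreover, the expected gain of a pair $(b,a)$ is at least $J(b,a)$ \emph{for every} $\lambda$. We therefore never need to know how $\lambda$ evolves.

\paragraph{Two-Bit Feedback} The gain is a bid term plus an ask term. We maximize each one optimistically.

\paragraph{LOB Access} View a pair as an interval $[b,a]$. The convex hull of several intervals is at least as good for $J$ as the worst of them. We propose the hull of all the empirically near-optimal intervals.

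\section{Preliminaries}

Fix an integer $N\in[T]$ and the grid $\Gs:=\{0,1/N,\dots,1\}$. Let $(b^\circ,a^\circ)$ be any maximizer of $J$ on $\Gs^2$, with value $J^\circ\ge0$. If $J^\circ=0$ we choose $(0,1)$, so that $b^\circ<a^\circ$ in all cases. Put $q:=\min\{F(b^\circ),S(a^\circ)\}\ge J^\circ$; our choice when $J^\circ=0$ gives the smallest possible value $q=0$.

If $a-b>2/N$, rounding $b$ up and $a$ down to the grid shortens the spread by at most $2/N$ and lowers neither $F(b)$ nor $S(a)$. Otherwise $J(b,a)\le2/N$. Hence
\begin{equation}\label{eq:grid}
J^*\le J^\circ+2/N.
\end{equation}
Let $L:=\log(8(N+1)T/\delta)$, so that $1\le L\le2\log(4T/\delta)$. Our confidence radii are $\psi_0:=1$ and $\psi_n:=\sqrt{L/n}$. For $m\ge1$,
\begin{equation}\label{eq:sums}
\sum_{k=1}^m\frac1{\sqrt k}\le2\sqrt m-1,\qquad\text{and thus}\qquad\sum_{n=0}^{m-1}\psi_n\le2\sqrt{Lm}.
\end{equation}

\begin{lemma}\label{lem:chernoff}
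Let $\widehat p$ be the mean of $n$ independent Bernoulli$(p)$ variables. With probability at least $1-2e^{-L}$, we have $|\widehat p^{\,\gamma}-p^\gamma|\le\psi_n$ for both $\gamma=1$ and $\gamma=1/2$.
\end{lemma}
\begin{proof}
Chernoff's bound states that $\Prob(\kl(\widehat p,p)>L/n)\le2e^{-L}$, where $\kl$ is the Bernoulli relative entropy. Pinsker's inequality gives $\kl(x,p)\ge(x-p)^2$. Relative entropy also dominates squared Hellinger distance, so $\kl(x,p)\ge(\sqrt x-\sqrt p)^2$.
\end{proof}
We will apply this lemma to $2$ sides, $N+1$ prices and $T$ sample sizes. The total failure probability is then at most $4(N+1)Te^{-L}=\delta/2$.

\section{Preliminary Results: The Reservation Price}

All our algorithms have the form of Algorithm~\ref{alg:filter}. They differ only in how they choose the \emph{proposal} $(b_t,a_t)$.

\begin{algorithm}[H]
\caption{\textsc{Reservation-Price Market Maker}}\label{alg:filter}
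\begin{algorithmic}[1]
\For{$t\in[T]$}
\State $K_t\gets1+\sum_{s<t}Y_s$,\quad $H_t\gets\lceil\sqrt{K_t}\rceil$,\quad $\lambda_t\gets1-I_{t-1}/H_t$
\State Choose a proposal $(b_t,a_t)\in\Gs^2$ from the past observations
\State Call the bid \emph{live} if $b_t<\lambda_t$, and the ask \emph{live} if $a_t>\lambda_t$
\State Post $B_t=b_t$ if the bid is live, else $B_t=0$; post $A_t=a_t$ if the ask is live, else $A_t=1$
\EndFor
\end{algorithmic}
\end{algorithm}

Note that $K_t\le t$. Define the \emph{gain} of round $t$ as
\begin{equation}\label{eq:gain}
g_t:=r_t+\lambda_tZ_t=(\lambda_t-B_t)X_t+(A_t-\lambda_t)Y_t.
\end{equation}

\begin{lemma}\label{lem:path}
On every sample path and for every $t$, we have $\lambda_t\in[0,1]$, $B_t<A_t$, and
\[
0\le I_t\le H_t,\qquad\sum_{s\le t}r_s\ge\sum_{s\le t}g_s-3\sqrt{K_t}.
\]
\end{lemma}
\begin{proof}
Since $H_t$ is nondecreasing, we may assume by induction that $0\le I_{t-1}\le H_t$. Then $\lambda_t\in[0,1]$, which gives $B_t<A_t$ whichever sides are live. If $I_{t-1}=0$ the ask is not live, and if $I_{t-1}=H_t$ the bid is not live. Hence $0\le I_t\le H_t$.

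It remains to bound $\sum_{s\le t}\lambda_sZ_s$. The steps of the inventory between levels $i$ and $i+1$ alternate in direction, starting upward. Match each downward step, at a round $s\le t$, with the preceding upward step between the same levels, at a round $u<s$. Together they contribute
\[
\lambda_u-\lambda_s=\frac{i+1}{H_s}-\frac{i}{H_u}\le\frac1{H_s}\le\frac1{\sqrt{K_s}}.
\]
Every downward step is a sale, so these values $K_s$ are distinct elements of $[K_t]$. By~\eqref{eq:sums}, the matched steps contribute at most $2\sqrt{K_t}-1$. The $I_t\le\sqrt{K_t}+1$ unmatched upward steps contribute at most $1$ each.
\end{proof}

Only live sides trade, so $0\le g_t\le\lambda_t+(1-\lambda_t)=1$. Given the past, the mean of $g_t$ is $\mu_t:=G(\lambda_t;b_t,a_t)$, where
\begin{equation}\label{eq:key}
G(\lambda;b,a):=(\lambda-b)^+F(b)+(a-\lambda)^+S(a)\ \ge\ J(b,a).
\end{equation}
The inequality holds for every $\lambda$, because $(\lambda-b)^++(a-\lambda)^+\ge a-b$.

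\begin{proposition}\label{prop:reduce}
Let $\Delta_t:=\sum_{s\le t}(J^\circ-\mu_s)^+$. For any proposal rule, with probability at least $1-\delta/2$,
\[
R_t^J\le\Delta_t+\sqrt{2tJ^\circ L}+\frac{2t}{N}+3\sqrt{K_t}\qquad\text{for all }t\in[T].
\]
\end{proposition}
\begin{proof}
By~\eqref{eq:grid}, Lemma~\ref{lem:path} and $Te^{-L}\le\delta/2$, it suffices to show for each fixed $t$ that
\[
\sum_{s\le t}g_s\ge tJ^\circ-\Delta_t-\sqrt{2tJ^\circ L}
\]
with probability at least $1-e^{-L}$. If $tJ^\circ\le2L$, this follows from $g_s\ge0$. Otherwise let $\eta:=\sqrt{2L/(tJ^\circ)}<1$. Since $g_s\in[0,1]$, we have $e^{-\eta g_s}\le1-\eta(1-\eta/2)g_s$, and the conditional mean of the right side is at most $e^{-\eta(1-\eta/2)\mu_s}$. So $\exp\bigl(\eta\sum_{s\le t}((1-\eta/2)\mu_s-g_s)\bigr)$ has mean at most $1$. By Markov's inequality, with probability at least $1-e^{-L}$,
\[
\sum_{s\le t}g_s\ge\Bigl(1-\frac\eta2\Bigr)\sum_{s\le t}\mu_s-\frac L\eta\ge tJ^\circ-\Delta_t-\Bigl(\frac{\eta tJ^\circ}2+\frac L\eta\Bigr).
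\]
The last bracket equals $\sqrt{2tJ^\circ L}$.
\end{proof}

It now remains to choose proposals that keep $\Delta_t$ small.

\section{Two-Bit Feedback}

\subsection{Our Algorithm}

Let $n_t(b)$ be the number of rounds before $t$ in which $b$ was the live bid. Let $F_t^\up(b)$ be its acceptance frequency in those rounds (zero if there are none) plus $\psi_{n_t(b)}$. Define $m_t(a)$ and $S_t^\up(a)$ in the same way for asks. In time $\Os(N)$, we propose
\begin{equation}\label{eq:ucb}
b_t\in\argmax_{b\in\Gs}\ (\lambda_t-b)^+F_t^\up(b),\qquad a_t\in\argmax_{a\in\Gs}\ (a-\lambda_t)^+S_t^\up(a).
\end{equation}

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:two}
Run Algorithm~\ref{alg:filter} with proposals~\eqref{eq:ucb} and $N=\lceil T^{1/3}\rceil$. With probability at least $1-\delta$, we have $R_t^J\le23\,T^{2/3}\sqrt{\log(4T/\delta)}$ for all $t\in[T]$.
\end{theorem}
\begin{proof}
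Quotes depend only on the past. So the successive responses to a given live bid or ask are i.i.d.; we extend each such sequence to length $T$ with independent samples. By Lemma~\ref{lem:chernoff}, with probability at least $1-\delta/2$, we have $F(b)\le F_t^\up(b)\le F(b)+2\psi_{n_t(b)}$ for all $t$ and $b$, and likewise for asks. Then~\eqref{eq:key} and~\eqref{eq:ucb} give
\begin{align*}
J^\circ\le G(\lambda_t;b^\circ,a^\circ)&\le(\lambda_t-b_t)^+F_t^\up(b_t)+(a_t-\lambda_t)^+S_t^\up(a_t)\\
&\le\mu_t+2\psi_{n_t(b_t)}\ind(b_t<\lambda_t)+2\psi_{m_t(a_t)}\ind(a_t>\lambda_t).
\end{align*}
By~\eqref{eq:sums}, a bid or ask that is live $m$ times adds at most $4\sqrt{Lm}$ to $\Delta_T$. At most $N$ prices per side are ever live, so Cauchy--Schwarz yields $\Delta_T\le8\sqrt{LNT}$. Proposition~\ref{prop:reduce} now gives
\[
R_t^J\le8\sqrt{LNT}+\sqrt{2TL}+2T/N+3\sqrt T\le(16+2+2+3)\,T^{2/3}\sqrt{\log(4T/\delta)},
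\]
where we used $T^{1/3}\le N\le2T^{1/3}$ and $L\le2\log(4T/\delta)$.
\end{proof}

\section{LOB Access}

\subsection{Our Algorithm}

Define
\[
\widehat F_t(b):=\frac1t\sum_{s\le t}\ind(\Vsell_s\le b),\qquad\widehat S_t(a):=\frac1t\sum_{s\le t}\ind(\Vbuy_s\ge a),
\]
and $\widehat J_t(b,a):=(a-b)\min\{\widehat F_t(b),\widehat S_t(a)\}$. Fix an exponent $\gamma$, which will be $1$ for the worst-case bound and $1/2$ for the instance-dependent one.

Start with $(b_1,a_1)=(0,1)$. After round $t$, call a grid pair \emph{active} if $b_t\le b<a\le a_t$. Call an active pair \emph{plausible} if its value of $\widehat J_t^{\,\gamma}$ is within $2\psi_t$ of the maximum over active pairs. Propose the hull of the plausible pairs:
\begin{equation}\label{eq:hull}
b_{t+1}:=\min\{b:(b,a)\text{ is plausible}\},\qquad a_{t+1}:=\max\{a:(b,a)\text{ is plausible}\}.
\end{equation}

The maker can compute $\widehat J_t$ on active pairs. Indeed, the intervals $[b_t,a_t]$ are nested, so an active bid satisfies $b\ge b_s\ge B_s$ for all $s\le t$. In round $s$, either $\Vsell_s$ was revealed, or a purchase showed that $\Vsell_s\le B_s\le b$. Asks are symmetric.

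\paragraph{Computational complexity} For a level $y$, consider the widest active pair with $\widehat F_t(b)\ge y$ and $\widehat S_t(a)\ge y$, if one exists. Every active pair $(b,a)$ lies inside the widest pair of level $\min\{\widehat F_t(b),\widehat S_t(a)\}$, whose value of $\widehat J_t$ is no smaller. So only these $\Os(N)$ pairs matter in~\eqref{eq:hull}. Merging the two monotone lists $\widehat F_t$ and $\widehat S_t$ enumerates them in time $\Os(N)$.

\subsection{Theoretical Guarantees}

The \emph{good event} is that $|\widehat F_t^\gamma-F^\gamma|\le\psi_t$ and $|\widehat S_t^\gamma-S^\gamma|\le\psi_t$ on $\Gs$, for all $t\in[T]$. By Lemma~\ref{lem:chernoff}, it has probability at least $1-\delta/2$. Powers commute with minima and spreads are at most $1$, so on this event
\begin{equation}\label{eq:close}
|\widehat J_t(b,a)^\gamma-J(b,a)^\gamma|\le\psi_t\qquad\text{for all grid pairs }b<a.
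\end{equation}

\begin{lemma}\label{lem:hull}
On the good event, for every $t\in[T]$,
\[
b_t\le b^\circ<a^\circ\le a_t\qquad\text{and}\qquad J(b_t,a_t)^\gamma\ge(J^\circ)^\gamma-4\psi_{t-1}.
\]
\end{lemma}
\begin{proof}
Both claims are trivial for $t=1$. Suppose that $(b^\circ,a^\circ)$ is active after round $t$. By~\eqref{eq:close}, the maximum of $\widehat J_t^{\,\gamma}$ over active pairs is within $\psi_t$ of $(J^\circ)^\gamma$. By~\eqref{eq:close} again, $(b^\circ,a^\circ)$ is plausible, so it lies in the hull, and every plausible pair has $J^\gamma\ge(J^\circ)^\gamma-4\psi_t$.

Finally, the hull is at least as good as some plausible pair. If $F(b_{t+1})\le S(a_{t+1})$, take a plausible pair of the form $(b_{t+1},a)$. Then
\[
J(b_{t+1},a_{t+1})=(a_{t+1}-b_{t+1})F(b_{t+1})\ge(a-b_{t+1})F(b_{t+1})\ge J(b_{t+1},a).
\]
Otherwise, argue in the same way with a plausible pair of the form $(b,a_{t+1})$.
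\end{proof}

\begin{theorem}\label{thm:lob}
Run Algorithm~\ref{alg:filter} with proposals~\eqref{eq:hull}, $\gamma=1$ and $N=\lceil\sqrt T\rceil$. With probability at least $1-\delta$, we have $R_t^J\le15\sqrt{T\log(12T/\delta)}$ for all $t\in[T]$.
\end{theorem}
\begin{proof}
On the good event, \eqref{eq:key} and Lemma~\ref{lem:hull} give $\mu_t\ge J(b_t,a_t)\ge J^\circ-4\psi_{t-1}$. So $\Delta_T\le8\sqrt{LT}$ by~\eqref{eq:sums}, and Proposition~\ref{prop:reduce} yields $R_t^J\le(8+\sqrt2)\sqrt{LT}+5\sqrt T$. Since $N+1\le3\sqrt T$, we have $L\le\frac32\log(12T/\delta)$. It remains to note that $(8+\sqrt2)\sqrt{3/2}+5/\sqrt{\log12}<15$.
\end{proof}

\begin{theorem}\label{thm:inst}
Run Algorithm~\ref{alg:filter} with proposals~\eqref{eq:hull}, $\gamma=1/2$ and $N=T$. With probability at least $1-\delta$, for all $t\in[T]$,
\[
I_t\le\sqrt{qT}+4\sqrt{\log(4T/\delta)},\qquad R_t^J\le(28\sqrt{qT}+10)\sqrt{\log(4T/\delta)}.
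\]
\end{theorem}
\begin{proof}
Work on the good event. Since $x^2-y^2\le2x(x-y)$, inequality~\eqref{eq:key} and Lemma~\ref{lem:hull} give $J^\circ-\mu_t\le8\sqrt{J^\circ}\,\psi_{t-1}$. Hence $\Delta_T\le16\sqrt{J^\circ LT}$.

All posted bids are at most $b^\circ$, and all posted asks are at least $a^\circ$. Sales never outnumber purchases, so there are at most $T\min\{\widehat F_T(b^\circ),\widehat S_T(a^\circ)\}$ sales. The good event therefore gives $\sqrt{K_t}\le1+\sqrt{qT}+\sqrt L$. By Lemma~\ref{lem:path} and Proposition~\ref{prop:reduce},
\[
I_t\le\sqrt{qT}+\sqrt L+2,\qquad R_t^J\le(16+\sqrt2)\sqrt{J^\circ LT}+3\sqrt{qT}+3\sqrt L+5.
\]
The claim follows from $J^\circ\le q$ and $L\le2\log(4T/\delta)$.
\end{proof}

Together with the bound $0\le I_t\le H_t\le\lceil\sqrt t\rceil$ of Lemma~\ref{lem:path}, this proves the Main Theorem.

\subsection{Lower Bound}

The same accounting shows that a small inventory costs revenue. We use the instance of~\cite{MRS}, where the bound obtained is $T/(720H)$.

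\begin{theorem}\label{thm:lower}
Let the two valuations be independent and uniform on $\{1/10,9/10\}$, and let $H\ge1$ and $T\ge144H^2$. Any algorithm that keeps $|I_t|\le H$ for all $t$ has $\E[R_T]\ge T/(22H)$, even if it knows the distribution.
\end{theorem}
\begin{proof}
The pair $(1/10,9/10)$ shows that $\mathrm{OPT}\ge2T/5$. Define $g_t$ by~\eqref{eq:gain}, now with $\lambda_t:=\frac12-\frac{I_{t-1}}{5H}\in[\frac3{10},\frac7{10}]$. Condition on the past and on $(B_t,A_t)$. A side that trades with probability $0$ or $1$ has nonpositive expected gain. A side that trades with probability $\frac12$ has expected gain at most $\frac12(\lambda_t-\frac1{10})$ for the bid, and $\frac12(\frac9{10}-\lambda_t)$ for the ask. So if both sides trade with probability $\frac12$, then $g_t$ has mean at most $\frac25$ and $Z_t^2$ has mean $\frac12$. Otherwise $g_t$ has mean at most $\frac3{10}$. In either case,
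\[
\E\Bigl[g_t-\frac{Z_t^2}{10H}\Bigr]\le\frac25-\frac1{20H}.
\]
From $2I_{t-1}Z_t=I_t^2-I_{t-1}^2-Z_t^2$ we get
\[
\sum_{t\le T}r_t=\sum_{t\le T}\Bigl(g_t-\frac{Z_t^2}{10H}\Bigr)-\frac{I_T}2+\frac{I_T^2}{10H}.
\]
Therefore $\E[R_T]\ge\frac T{20H}-\frac{3H}5\ge\frac T{20H}-\frac T{240H}\ge\frac T{22H}$.
\end{proof}

\section{Attaining Global Inventory Balance}

As in~\cite[Section~7]{MRS}, in this section only, the maker may post the degenerate pair $(0,0)$. This pair sells one item at price $0$ and buys nothing.

\subsection{Algorithm}

Run any of our algorithms up to the first time $\tau\ge0$ at which $I_\tau\ge T-\tau-1$. From then on, post $(0,0)$ while the inventory is positive, and $(0,1)$ once it is zero.

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:global}
The modified algorithm surely ends with $I_T=0$. Its inventory bounds are unchanged, and its regret bound grows by at most $I_\tau+1$.
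\end{theorem}
\begin{proof}
We have $\tau\le T-1$, since $I_{T-1}\ge0$. If $\tau>0$, then $I_{\tau-1}\le T-\tau-1$ by minimality, so $I_\tau\le T-\tau$. This also holds if $\tau=0$. The remaining rounds thus suffice to bring the inventory down to zero. There are at most $I_\tau+1$ of them, and each has revenue $0$ and regret $J^*\le1$.
\end{proof}

\section{Final Discussion}

Beyond standard concentration, the upper bounds rest on three facts: the matching in Lemma~\ref{lem:path}, inequality~\eqref{eq:key}, and the hull property in Lemma~\ref{lem:hull}.

The proof also accommodates any prescribed integer limit $\alpha\ge1$ on the inventory. Take $H_t=\min\{\alpha,\lceil\sqrt{K_t}\rceil\}$. Then $1/H_s\le1/\sqrt{K_s}+1/\alpha$ in Lemma~\ref{lem:path} and nothing else changes, so each regret bound grows by at most $T/\alpha$. By Theorem~\ref{thm:lower}, a term of this order is necessary when $\alpha\le\sqrt T/12$. In particular, up to logarithmic factors, $T^{1/3}$ is the smallest hard inventory limit that allows regret $\widetilde\Os(T^{2/3})$ under two-bit feedback.

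\subsection{Open Problems}

We do not address adversarial valuations, which are left open in~\cite{MRS}. Lemma~\ref{lem:path} holds for arbitrary sequences. What fails is the use of~\eqref{eq:key}, which needs the two trade probabilities to stay fixed while $\lambda_t$ moves. It would be interesting to know how much variation in these probabilities can be tolerated.

\end{document}
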